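\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\sph}{\mathcal{S}}
\newcommand{\St}{\mathcal{S}^p_m}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\kn}[1]{\|#1\|_{\boxtimes}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator{\uf}{Uf}
\DeclareMathOperator{\spn}{span}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{ssmptn}{Assumption}
\theoremstyle{definition}
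\newtheorem{xmpl}[thrm]{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Branching power method:\\
approximation schemes in time $\exp(p^{1/2+o(1)})$\\
for even $2\to q$ norms and nonnegative tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized power method computes sparse principal components by maximizing a convex function on the unit sphere of $\R^p$. It comes with no guarantee on the value reached, while searching a net of the sphere costs $\exp(\Omega(p))$. We show that for a large class of objectives the exponent of a guaranteed global search drops to $p^{1/2+o(1)}$. For every fixed degree $q$ and accuracy $\epsilon$, a randomized branching version of the method finds, in time $\exp(p^{1/2+o(1)})$ plus a polynomial in the input size, a $(1-\epsilon)$-approximate maximizer of any sum of $q$th powers of linear forms with $q$ even, and of any form with nonnegative coefficients. The first case is the $2\to q$ norm of an arbitrary matrix. To our knowledge, even a constant-factor approximation of this norm previously took time $\exp(\Omega(p))$ in general. Both results follow from one principle: the speed-up holds whenever the spectral norm of the coefficient tensor is multiplicative under Kronecker squaring. The method extends to a fixed number of orthonormal vectors. For data with sufficiently many bounded empirical moments, it also solves the $\ell_1$- and $\ell_0$-penalized sparse PCA problems in $n$ variables up to an additive error $\epsilon n$.
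\end{abstract}

\section{Introduction}

\emph{Sparse principal component analysis} (sparse PCA) looks for a combination of few variables that accounts for much of the variance in a data set. Let the columns $a_1,\dots,a_n$ of $A\in\R^{p\times n}$ hold $p$ observations of $n$ variables. Journ\'ee, Nesterov, Richt\'arik and Sepulchre \cite{JNRS} showed that the loadings can be eliminated from the usual penalized models. What remains is
\begin{equation}\label{eq:general}
\max_{\|x\|=1}\ \sum_{i=1}^n \psi(a_i^Tx),
\end{equation}
with $\psi$ convex, a problem in dimension $p$ however large $n$ is. Their \emph{generalized power method} repeatedly replaces $x$ by the normalized gradient. They proved that it approaches stationarity and left open how good the resulting point is.

Ordinary PCA is the case $\psi(t)=t^2$, and there the answer is known: one random start and $\mathcal{O}(\epsilon^{-1}\log p)$ iterations give a $1-\epsilon$ fraction of the optimum \cite{KW}. As soon as $\psi(t)=t^4$, spurious local maximizers appear. The evident remedy is to restart until some initial point falls close to a global maximizer, which takes $\exp(\Omega(p))$ starts. We ask how many starts a method of power type really needs.

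\bigskip
Worst-case guarantees for such problems have mostly been sought in polynomial time, where the known ratios are powers of the dimension. Chan, Papailiopoulos and Rubinstein \cite{CPR} obtain the ratio $n^{1/3}$ for cardinality-constrained sparse PCA. For $\psi(t)=t^q$ with $q$ even, problem (\ref{eq:general}) asks for the \emph{$2\to q$ norm} of $A^T$, which also governs small-set expansion and the testing of quantum separability \cite{BBHKSZ}. Hopkins and Tiegel \cite{HT} approximate this norm within $p^{1/4-1/(2q)}$. They also record that exhaustive search, in time $\exp(\Omega(p))$, is the only known way to reach a constant factor.

Slower algorithms have been studied too. Barak et al.\ \cite{BBHKSZ} solve a gap version of the $2\to q$ problem in time $\exp(\mathcal{O}(n^{2/q}))$, by exhaustive search in a space of dimension $\mathcal{O}(n^{2/q})$. They also rule out a constant factor in polynomial time for $q=4$ under the exponential time hypothesis. Bhattiprolu et al.\ \cite{BGGLT} trade time against ratio for general forms and for forms with nonnegative coefficients; both trade-offs reach a constant only in exponential time. For nonnegative coefficients, Barak, Kelner and Steurer \cite{BKS14} need only quasi-polynomial time, but their error is proportional to the norm of a matrix flattening, which can exceed the optimum by a power of $p$.

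The closest work concerns the best separable state problem. Barak, Kothari and Steurer \cite{BKS17} solve its perfect-completeness version in time $\exp(\tilde{\mathcal{O}}(\sqrt p))$ by sum-of-squares relaxations. Jeronimo, Wu and Xu \cite{JWX1} remove the completeness condition. The error is again additive, on the scale of a flattening. In \cite{JWX2} they also give a $(1+\epsilon)$-approximation of the $2\to4$ norm, in time comparable to that of \cite{BBHKSZ}.\footnote{The statements of \cite{JWX1,JWX2} are quoted from memory. No proof below depends on them.}

\bigskip
In this paper we prove that $\exp(p^{1/2+o(1)})$ starts of a suitably modified power method suffice. With the degree $q$ and the accuracy $\epsilon$ fixed, we obtain in this time (plus a polynomial in the input size), with probability at least $0.99$:
\begin{itemize}
\item a $(1-\epsilon)$-approximate maximizer for the $2\to q$ norm of any matrix, for even $q$, and for its block version with a fixed number of components (Theorem~\ref{thm:2q});
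\item a $(1-\epsilon)$-approximate maximizer of any form with nonnegative coefficients (Example~\ref{ex:nonneg});
\item a solution of each of the four reformulated problems of \cite{JNRS}, with a fixed number of components and additive error $\epsilon n$, provided the data satisfy the moment bounds of Assumption~\ref{ass:moments} (Theorem~\ref{thm:penalized}).
\end{itemize}
For subspaces of $\R^n$, the first result lowers the exponent $n^{2/q}$ of \cite{BBHKSZ} to $n^{1/q+o(1)}$ (Corollary~\ref{cor:subspace}). All these results come from one theorem on the problem
\begin{equation}\tag{P}
F^*=\max_{\|x\|\le1}F(x),
\end{equation}
where $F$ is a polynomial (Theorem~\ref{thm:main}). The exponent in that theorem is $\mu\,p^{1/2+o(1)}$, where $\mu$ measures how far the spectral norms of the coefficient tensors are from being multiplicative.

\bigskip
The mechanism is as follows. We draw starting points from $\mathcal{N}(0,\sigma^2I)$, with $\sigma$ slightly below $p^{-1/4}$. Pretending that their mean is an unknown maximizer $x$ costs a factor of about $\exp(\sqrt p)$ in probability. Each start is then $x$ plus an error of length about $p^{1/4}$, far too long for an ordinary local analysis. But the covariance of the error has small \emph{Frobenius} norm. Multiplicativity says exactly that the coefficient tensors are bounded for this way of measuring errors, as long as their arguments are independent. We therefore feed every argument of the gradient with an independent iterate, and a local analysis goes through. It removes the error in all directions except those in which the objective is almost flat. If a large error survives, it points in such a direction, and we can use that direction to make progress of another kind.

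Several ingredients are classical. Unbiased estimation of a polynomial by polarization goes back to U-statistics \cite{Hoeffding}. Guessing a weakly correlated vector is used for tensor norms in \cite{KN,BGGLT}, and the overlap $p^{-1/4}$ appears in tensor PCA \cite{ADGM}. The Frobenius norm of a covariance is also the source of $\sqrt p$ in \cite{BKS17}. The outer loop of our method is a potential argument in the style of weak regularity \cite{FK}.

\bigskip
\textbf{Notation.} The unit ball and sphere of $\R^p$ are $\ball^p$ and $\sph^p$, and $\St=\{X\in\R^{p\times m}: X^TX=I_m\}$. The columns of $X$ are $x_1,\dots,x_m$, and $\uf(X)\in\St$ is an orthonormal factor in its polar decomposition. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A tensor $T$ of order $j$ is identified with a $j$-linear form. Its \emph{spectral norm} $\|T\|$ is the maximum of $|T(u_1,\dots,u_j)|$ over unit vectors. For symmetric $T$ the maximum is attained with $u_1=\dots=u_j$ \cite{Banach}.

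Time is counted in operations on real numbers, and drawing a standard Gaussian number is one operation. Logarithms are natural. We assume $p\ge16$, adding unused coordinates if necessary, and put
\[
\tau\eqdef\sqrt{\log p\,\log\log p},\qquad\text{so that}\quad e^{\mathcal{O}(\tau)}=p^{o(1)}.
\]

\section{Sparse PCA and polynomial optimization}\label{sec:form}

We first list the problems to be solved, and then isolate the property that they share.

\subsection{Single-unit and block formulations via an $\ell_{q'}$-constraint}

Let $q\ge4$ be even and $q'=q/(q-1)$. Consider
\[
\phi_q\eqdef\max\{\|Az\|: z\in\R^n,\ \|z\|_{q'}\le1\}.
\]
The limiting cases $q=2$ and $q=\infty$ are PCA and the choice of the single variable of largest variance.

\bigskip
\textbf{Reformulation.} Writing $\|Az\|=\max_{x\in\sph^p}x^TAz$ and maximizing over $z$ first shows that $\phi_q$ is the $2\to q$ norm of $A^T$:
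\begin{equation}\label{eq:single}
\boxed{\phi_q^q=\max_{x\in\sph^p}\ \sum_{i=1}^n(a_i^Tx)^q.}
\end{equation}
The corresponding problem for $m\le p$ components is
\begin{equation}\label{eq:block}
\boxed{\max_{X\in\St}\ \sum_{j=1}^m\sum_{i=1}^n(a_i^Tx_j)^q.}
\end{equation}

\textbf{Sparsity.} A unit vector $x$ yields feasible loadings $z_i\propto(a_i^Tx)^{q-1}$ with $\|Az\|\ge\|A^Tx\|_q$. Weakly correlated variables are thus damped, though not set to zero. By H\"older's inequality, a unit loading vector with $k$ nonzero entries explains a variance of at most $k^{1-2/q}\phi_q^2$.

\subsection{Formulations via $\ell_1$- and cardinality penalties}

With equal weights on the components, the four reformulated problems of \cite{JNRS} are the cases $m=1$ and $m>1$ of
\begin{equation}\label{eq:pen}
\boxed{\max_{X\in\St}\ \sum_{j=1}^m\sum_{i=1}^n\psi(a_i^Tx_j),}
\qquad \psi(t)=[\,|t|-\gamma]_+^2\quad\text{or}\quad\psi(t)=[t^2-\gamma]_+ ,
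\end{equation}
where $\gamma\ge0$ is the penalty parameter. Section~\ref{sec:spca} approximates these objectives by polynomials.

\subsection{The common structure}

For a square-integrable random vector $z$, not necessarily centered, put
\[
\tn{z}\eqdef\|\Ex zz^T\|_F^{1/2}.
\]
A standard Gaussian vector $g\in\R^p$ has $\tn{g}=p^{1/4}$, although its length is about $p^{1/2}$. For a tensor $T$ of order $j$, let $\kn{T}$ be the least constant such that
\begin{equation}\label{eq:kn}
\bigl(\Ex\,T(z_1,\dots,z_j)^2\bigr)^{1/2}\le\kn{T}\,\tn{z_1}\cdots\tn{z_j}
\quad\text{for all independent }z_1,\dots,z_j.
\end{equation}
If $C_s=\Ex z_sz_s^T$, then
\begin{equation}\label{eq:kron}
\Ex\,T(z_1,\dots,z_j)^2=\sum_{\mathbf{i},\mathbf{k}}T_{\mathbf{i}}T_{\mathbf{k}}\prod_{s=1}^jC_s(i_s,k_s).
\end{equation}
The right-hand side is the \emph{Kronecker square} $T\boxtimes T$, a $j$-linear form on $\R^{p\times p}$, evaluated at $C_1,\dots,C_j$. Hence
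\[
\|T\|^2\le\kn{T}^2\le\|T\boxtimes T\|,
\]
where the first inequality comes from constant $z_s$.

Write a polynomial as $F(x)=\sum_jT_j(x,\dots,x)$, with $T_j$ symmetric of order $j$. We set $\|F\|=\sum_j\|T_j\|$ and $\kn{F}=\sum_j\kn{T_j}$, the constant term being counted by its absolute value. The following elementary rules are checked in Appendix~A.

\begin{lmm}\label{lem:rules}
\begin{itemize}
\item[(i)] $\tn{\cdot}$ is a norm, equal to $\|\cdot\|$ on constant vectors. For a matrix $B$ and an orthogonal projector $\Pi$,
\[
\tn{Bz}\le\|B\|\,\tn{z},\qquad \Ex\|\Pi z\|^2\le\sqrt{\rank\Pi}\ \tn{z}^2 .
\]
\item[(ii)] If $T$ has order $j+1$ and $z_1,\dots,z_j$ are independent, then
\[
\tn{T(z_1,\dots,z_j,\cdot)}\le\kn{T}\,\tn{z_1}\cdots\tn{z_j}.
\]
\item[(iii)] On polynomials, $\|\cdot\|$ and $\kn{\cdot}$ are submultiplicative norms. Neither increases under composition with a linear map of norm at most one. They coincide on linear and quadratic forms.
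\end{itemize}
\end{lmm}

In degree three or more the two norms can be far apart. They agree, however, in the cases of interest here. Part (i) below is the classical tensorization argument for hypercontractive norms \cite{Beckner}.

\begin{prpstn}[Multiplicativity]\label{prop:mult}
Let $T$ have order $j\ge2$.
\begin{itemize}
\item[(i)] If $T=\sum_ia_i^{\otimes j}$, then $\kn{T}\le\max_{x\in\sph^p}\sum_i|a_i^Tx|^j$. In particular, $\kn{T}=\|T\|$ for even $j$.
\item[(ii)] If $T$ has nonnegative entries, then $\kn{T}=\|T\|$.
\end{itemize}
\end{prpstn}
\begin{proof}
We bound (\ref{eq:kron}) for symmetric $C_s$ with $\|C_s\|_F\le1$.

(i) Call the maximum $H$. The expression (\ref{eq:kron}) equals $\sum_{i,k}\prod_sa_i^TC_sa_k$. By H\"older's inequality it suffices to show $\sum_{i,k}|a_i^TCa_k|^j\le H^2$ for each $C=C_s$. If $c_1,\dots,c_p$ are the rows of $C$, then
\[
\sum_{i,k}|a_i^TCa_k|^j\le H\sum_k\Bigl(\sum_l(c_l^Ta_k)^2\Bigr)^{j/2}
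\le H\Bigl(\sum_l\Bigl(\sum_k|c_l^Ta_k|^j\Bigr)^{2/j}\Bigr)^{j/2}\le H^2\|C\|_F^j .
\]
The middle step is the triangle inequality in $\ell_{j/2}$. For even $j$ we have $H\le\|T\|$.

(ii) Let $u_s(i)$ be the Euclidean norm of row $i$ of $C_s$, so that $\|u_s\|\le1$. For fixed $\mathbf{i}$, the sum $\sum_{\mathbf{k}}T_{\mathbf{k}}\prod_sC_s(i_s,k_s)$ is at most $\|T\|\prod_su_s(i_s)$. Since $T_{\mathbf{i}}\ge0$, the expression (\ref{eq:kron}) is at most $\|T\|\,T(u_1,\dots,u_j)\le\|T\|^2$.
\end{proof}

\section{A branching gradient method for maximizing polynomials}\label{sec:method}

Fix an integer $q\ge2$, of either parity, and $\epsilon\in(0,1]$. This section treats the problem
\begin{equation}\tag{P}
\boxed{F^*=\max_{x\in\ball^p}F(x).}
\end{equation}
The polynomial $F$ is given by its coefficients and need not be convex.

\begin{ssmptn}\label{ass:main}
The degree of $F$ is at most $q$, $\|F\|\le1$, and $\kn{F}^2\le\mu$ for a given $\mu\ge1$.
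\end{ssmptn}

\subsection{Algorithm}

\textbf{Parameters.} Put $\lambda=\epsilon/8$ and $\eta=\lambda/q$, and let $r$ be the least integer with $\lambda(1+\eta)^{2r-q}\ge3$. Note that $2r>q$. The constants
\[
D=2r-1,\qquad \Lambda=2(2r)^33^{2r},\qquad \delta=\frac{\lambda\eta^2}{12\Lambda},\qquad M=\lceil\delta^{-3}\rceil
\]
depend only on $q$ and $\epsilon$. The remaining parameters are
\begin{gather*}
K=D\,2^{2D+1}\sqrt\mu,\qquad J=\Bigl\lceil\frac{\log p}{\delta}\Bigr\rceil,\qquad h=\Bigl\lceil\frac{\log p}{\tau}\Bigr\rceil,\qquad N=(JD+1)^{h+1},\\
\kappa=e^{-\tau}\sqrt{\frac{\delta}{57+M}},\qquad \theta=\frac{\kappa}{6JK},\qquad \sigma=\theta\,p^{-1/4}.
\end{gather*}
They satisfy
\begin{equation}\label{eq:params}
\kappa\le\tfrac12,\qquad \kappa^h\le p^{-1},\qquad (1-\delta)^{2J}\le p^{-2},\qquad N\sigma^{-2}\le\mu\sqrt p\,e^{\mathcal{O}(\tau)} .
\end{equation}
For the last bound, observe that $h+1=\mathcal{O}(\tau/\log\log p)$ and $\log(JD+1)=\mathcal{O}(\log\log p)$.

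\bigskip
\textbf{The gradient map.} The method maintains a subspace $U\subseteq\R^p$ of bounded dimension. Let $P$ be the orthogonal projector onto $U^\perp$, and define
\[
\Phi_U(x)=F(x)-\lambda\|x\|^{2r}-\lambda\|Px\|^2,\qquad G(x)=x+\Lambda^{-1}\nabla\Phi_U(x).
\]
The map $G$ is a shifted power step in which the penalty $\|x\|^{2r}$ takes the place of normalization. It has degree $D$, so $G(x)=\sum_{j=0}^DS_j(x,\dots,x)$ with symmetric $j$-linear maps $S_j$. Its polarization is
\[
\hat G(z_1,\dots,z_D)=\sum_{I\subseteq\{1,\dots,D\}}\binom{D}{|I|}^{-1}S_{|I|}(z_I),\qquad z_I=(z_i)_{i\in I}.
\]
This map is symmetric, affine in each argument, and satisfies $\hat G(z,\dots,z)=G(z)$.

\begin{algo}[Branching power scheme, for a given $U$]\label{alg:trial}
Every call below uses fresh randomness.
\begin{itemize}
\item $\Sweep(w,s)$. Repeat $J$ times: obtain $z_1,\dots,z_D$ from $D$ calls of $\Sample(s)$, and set
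\begin{equation}\label{eq:step}
w\longleftarrow\sum_{i=1}^D\hat G(z_1,\dots,z_{i-1},w,z_{i+1},\dots,z_D)-(D-1)\,\hat G(z_1,\dots,z_D).
\end{equation}
Then return $w$.
\item $\Sample(s)$. Draw a \emph{seed} $y\sim\mathcal{N}(0,\sigma^2I_p)$. Return $y$ if $s=0$, and $\Sweep(y,s-1)$ otherwise.
\item $\Trial(U)$. Return $\Sweep(\Sample(h),h)$.
\end{itemize}
\end{algo}

If all the $z_i$ were equal to $z$, step (\ref{eq:step}) would be the linearized step $w\leftarrow G(z)+G'(z)(w-z)$. A call of $\Sample(s)$ draws at most $(JD+1)^s$ seeds, so a trial draws at most $N$. The output of a trial is affine in each seed separately.

\begin{algo}[Global scheme]\label{alg:global}
Perform $\lceil5\exp(5MN\sigma^{-2})\rceil$ independent runs of the following steps, and return the best point found.
\begin{enumerate}
\item Set $U_0=\{0\}$.
\item For $k=0,\dots,M-1$, set $U_{k+1}=U_k+\spn\{\Trial(U_k)\}$.
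\item Maximize $F$ over an $\eta$-net of $U_M\cap\ball^p$.
\end{enumerate}
\end{algo}

Since $\dim U_M\le M$, the net in the last step can be taken of constant size.

\subsection{Analysis}

Assumption~\ref{ass:main} is in force throughout. Progress is measured by
\[
\varphi(U)\eqdef\max_{x\in\R^p}\Phi_U(x).
\]
Call $U$ \emph{good} if $F\ge F^*-6\lambda$ at some point of $U\cap\ball^p$. A subspace containing a good one is good.

\begin{lmm}\label{lem:penalty}
The function $\Phi_U$ attains its maximum, every maximizer $x$ has $\|x\|\le1+\eta$, and $|\varphi(U)-F^*|\le2\lambda$. If $U$ is not good, then also $\|Px\|>\eta$.
\end{lmm}
\begin{proof}
For $\|x\|\ge1+\eta$, the choice of $r$ gives $\Phi_U(x)\le\|x\|^q-3\|x\|^q<-1\le\Phi_U(0)$. This proves the first two claims.

On the ball of radius $1+\eta$ we have $\|\nabla F\|\le q(1+\eta)^{q}\le2q$. Hence $\varphi(U)\le F^*+2q\eta=F^*+2\lambda$. Evaluating $\Phi_U$ at a solution of (P) gives $\varphi(U)\ge F^*-2\lambda$.

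Finally, if a maximizer has $\|Px\|\le\eta$, it lies within $2\eta$ of a point $\bar x\in U\cap\ball^p$. Then $F(\bar x)\ge F(x)-4\lambda\ge\varphi(U)-4\lambda\ge F^*-6\lambda$, so $U$ is good.
\end{proof}

From now on we fix $U$ with $\dim U<M$ and a maximizer $x$ of $\Phi_U$. By Lemma~\ref{lem:rules}(iii), $\|\Phi_U\|\le2$ and $\kn{\Phi_U}\le2\sqrt\mu$. The first bound shows that the second and third derivatives of $\Phi_U$ have spectral norm at most $\Lambda$ on the ball of radius $3$. Together with the optimality conditions at $x$, this gives
\begin{equation}\label{eq:L}
G(x)=x,\qquad L\eqdef G'(x)=I+\Lambda^{-1}\nabla^2\Phi_U(x),\qquad 0\preceq L\preceq I,
\end{equation}
and
\begin{equation}\label{eq:taylor}
\Phi_U(x+v)\ge\varphi(U)-\tfrac{\Lambda}{2}\ve{(I-L)v}{v}-\tfrac{\Lambda}{6}\|v\|^3,\qquad\|v\|\le1.
\end{equation}

Let $\Pb_0$ be the actual law of the seeds. Let $\Pb_x$ be the law under which they are independent with distribution $\mathcal{N}(x,\sigma^2I_p)$. In the rest of this subsection, $\Ex$ and $\tn{\cdot}$ refer to $\Pb_x$. Under this law a sweep acts on the error almost linearly.

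\begin{lmm}\label{lem:sweep}
Suppose that $\Sample(s)$ is distributed as $x+\nu$, where $\Ex\nu=0$ and $b=\tn{\nu}$ satisfies $JKb\le\frac12$. Let $x+\omega_0$ be a square-integrable function of earlier seeds, which generate the $\sigma$-field $\mathcal{F}_0$. Then
\[
\Sweep(x+\omega_0,s)=x+L^J\omega_0+\rho,\qquad \Ex[\rho\mid\mathcal{F}_0]=0,\qquad \tn{\rho}\le2JKb\,(b+\tn{\omega_0}).
\]
\end{lmm}
\begin{proof}
Expanding $\hat G$ around $(x,\dots,x)$ gives
\[
\hat G(x+\nu_1,\dots,x+\nu_D)=\sum_IG_{|I|}(\nu_I),\qquad
G_{|I|}(\nu_I)=\sum_{I'\supseteq I}\binom{D}{|I'|}^{-1}S_{|I'|}(\nu_I,x,\dots,x).
\]
Each $G_j$ is symmetric and $j$-linear. Taking all $\nu_i$ equal and using (\ref{eq:L}), we find $G_0=x$ and $G_1=L/D$.

View $S_j$ as a tensor of order $j+1$. Then $\sum_j\kn{S_j}\le1+2r\Lambda^{-1}\kn{\Phi_U}\le2\sqrt\mu$. In the formula for $G_{|I|}$, the weights of the sets $I'$ of any given size add up to at most one, and $\tn{x}=\|x\|\le2$. By Lemma~\ref{lem:rules}(ii), for independent $\xi_1,\dots,\xi_j$,
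\begin{equation}\label{eq:Gj}
\tn{G_j(\xi_1,\dots,\xi_j)}\le2^{D+1}\sqrt\mu\ \tn{\xi_1}\cdots\tn{\xi_j}.
\end{equation}

Now substitute $w=x+\omega$ and $z_i=x+\nu_i$ in (\ref{eq:step}). A set $I$ avoids exactly $D-|I|$ of the indices $i$. The new value of $w$ is therefore $x+L\omega+\Delta$, where
\[
\Delta=\sum_{|I|\ge2}(1-|I|)\,G_{|I|}(\nu_I)+\sum_{1\le|I|<D}(D-|I|)\,G_{|I|+1}(\omega,\nu_I).
\]
The terms $G_1(\nu_i)$ have cancelled. Every remaining term is linear in some $\nu_i$, and the $\nu_i$ are centered and independent of each other and of the past. So $\Delta$ has mean zero given the past. Since $b\le1$, inequality (\ref{eq:Gj}) gives
\[
\tn{\Delta}\le Kb\,(b+\tn{\omega}).
\]

Write $\omega_{j+1}=L\omega_j+\Delta_j$ for the successive steps. As $\|L\|\le1$, the quantity $b+\tn{\omega_j}$ grows by a factor of at most $1+Kb$ per step. It thus stays below $e^{1/2}(b+\tn{\omega_0})$. The lemma follows with $\rho=\sum_{j<J}L^{J-1-j}\Delta_j$.
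\end{proof}

The maximizer $x$ may be degenerate, so we cannot expect the error to vanish. The next result says that the surviving error is nearly flat for $\Phi_U$, and nearly orthogonal to
\[
W\eqdef U+\spn\{x\}.
\]
Let $\Pi$ be the orthogonal projector onto $W$, and put
\[
Q(\omega)\eqdef\ve{(I-L)\omega}{\omega}+\|\Pi\omega\|^2 .
\]

\begin{prpstn}\label{prop:flat}
The error $\omega=\Trial(U)-x$ satisfies $\Ex\,Q(\omega)\le2\delta\,(1+\Ex\|\omega\|^2)$.
\end{prpstn}
\begin{proof}
\emph{Step 1: the errors of the samples.} A seed has the form $x+\sigma g$ with $g$ standard Gaussian, and $\tn{\sigma g}=\theta$. Put
\[
\alpha=\tn{\sigma L^Jg}\le\theta,\qquad V=\sigma^2\trace L^{4J}.
\]
Since $\alpha^4=\sigma^4\trace L^{4J}$ and $\sigma^2\sqrt p=\theta^2$, we have
\begin{equation}\label{eq:alphaV}
\sqrt p\,\alpha^4=\theta^2V.
\end{equation}
Let $b_s=\tn{\Sample(s)-x}$. We claim that $\Sample(s)$ has mean $x$ and that
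\[
b_s\le2\theta,\qquad b_s\le2\alpha+\kappa^s\theta .
\]
This is clear for $s=0$. If it holds for $s$, then $JKb_s\le\kappa/3$, and Lemma~\ref{lem:sweep} applies with $\omega_0=\sigma g$. It shows that $\Sample(s+1)$ has mean $x$ and that
\[
b_{s+1}\le\alpha+2JKb_s\cdot3\theta=\alpha+\kappa b_s .
\]
Both bounds carry over because $\kappa\le\frac12$. By (\ref{eq:params}), $b=b_h$ satisfies $b\le2\theta$ and $b\le2\alpha+\theta/p$.

\emph{Step 2: the last sweep.} This sweep starts from a sample $x+\omega_0$ with $\tn{\omega_0}=b$. By Lemma~\ref{lem:sweep},
\[
\omega=L^J\omega_0+\rho,\qquad \Ex[\rho\mid\mathcal{F}_0]=0,\qquad \tn{\rho}\le4JKb^2\le b.
\]
Let $x+\sigma g$ be the seed from which that sample was swept. The same lemma gives $\Ex[\omega_0\mid g]=\sigma L^Jg$, and hence $\Ex[\omega\mid g]=\sigma L^{2J}g$. By Jensen's inequality,
\[
V\le\Ex\|\omega\|^2,\qquad \Ex\|L^J\omega_0\|^2\le\Ex\|\omega\|^2 .
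\]
From (\ref{eq:alphaV}) we get $\sqrt p\,b^4\le8\sqrt p\,(16\alpha^4+\theta^4p^{-4})\le128\,\theta^2(1+V)$. Using Lemma~\ref{lem:rules}(i) and $JK\theta=\kappa/6$, we conclude that
\begin{equation}\label{eq:rho}
\Ex\|\rho\|^2\le\sqrt p\,\tn{\rho}^2\le16J^2K^2\sqrt p\,b^4\le57\kappa^2\,(1+\Ex\|\omega\|^2).
\end{equation}

\emph{Step 3: the two terms of $Q$.} For $t\in[0,1]$ we have $(1-t)t^{2J}\le\delta t^{2J}+(1-\delta)^{2J}$. Apply this to the eigenvalues of $L$. The cross term between $L^J\omega_0$ and $\rho$ has mean zero, so
\[
\Ex\ve{(I-L)\omega}{\omega}\le\delta\,\Ex\|L^J\omega_0\|^2+p^{-2}\,\Ex\|\omega_0\|^2+\Ex\|\rho\|^2
\le\delta\,\Ex\|\omega\|^2+4\theta^2+\Ex\|\rho\|^2 .
\]
Here we used $\Ex\|\omega_0\|^2\le\sqrt p\,b^2$. Next, $\tn{\omega}\le2b\le4\theta$ and $\dim W\le M$, so $\Ex\|\Pi\omega\|^2\le16M\theta^2$. Since $\theta\le\kappa/6$, we have $(4+16M)\theta^2\le M\kappa^2$. Together with (\ref{eq:rho}), this gives
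\[
\Ex\,Q(\omega)\le\bigl(\delta+(57+M)\kappa^2\bigr)(1+\Ex\|\omega\|^2),
\]
and $(57+M)\kappa^2\le\delta$ by the choice of $\kappa$.
\end{proof}

We now return to the law that the algorithm actually uses.

\begin{prpstn}\label{prop:prob}
Let $\mathcal{E}$ be the event that $\omega=\Trial(U)-x$ satisfies
\begin{equation}\label{eq:event}
Q(\omega)\le3\delta\,(1+\|\omega\|^2).
\end{equation}
Then $\Pb_0(\mathcal{E})\ge\exp(-5N\sigma^{-2})$.
\end{prpstn}
\begin{proof}
Put $Y=1+\|\omega\|^2$. We have $Q\ge0$, and $Q(\omega)>3\delta Y$ outside $\mathcal{E}$. Proposition~\ref{prop:flat} therefore gives $\Ex[Y\mathbf{1}_{\mathcal{E}}]\ge\frac13\Ex Y$.

A polynomial $Z$ of degree at most $N$ in Gaussian variables satisfies $(\Ex Z^4)^{1/2}\le3^N\,\Ex Z^2$ \cite[Chapter~5]{Janson}. Each coordinate of $\omega$ is such a polynomial. By the triangle inequality in $L^2$, it follows that $(\Ex Y^2)^{1/2}\le3^N\,\Ex Y$. The Cauchy--Schwarz inequality now gives
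\[
\Pb_x(\mathcal{E})\ge9^{-N-1}.
\]

For one seed, the density of $\Pb_x$ with respect to $\Pb_0$ has second moment $\exp(\|x\|^2\sigma^{-2})$ under $\Pb_0$. There are at most $N$ seeds and $\|x\|\le2$, so a second use of Cauchy--Schwarz gives
\[
\Pb_0(\mathcal{E})\ge\Pb_x(\mathcal{E})^2\exp(-4N\sigma^{-2}).
\]
Finally, $81^{-N-1}\ge e^{-9N}\ge\exp(-N\sigma^{-2})$.
\end{proof}

On the event $\mathcal{E}$, the output of the trial is correlated either with $x$ or with a direction along which $x$ can move almost for free. In both cases, adding it to $U$ raises $\varphi$.

\begin{lmm}\label{lem:progress}
Suppose that $U$ is not good and that $z=x+\omega$ satisfies (\ref{eq:event}). Then
\[
\varphi(U+\spn\{z\})\ge\varphi(U)+\delta^3 .
\]
\end{lmm}
\begin{proof}
Put $\beta=(1+\|\omega\|^2)^{1/2}$ and $v=\omega/\beta$. By (\ref{eq:event}) and $3\delta\le\eta^2/16$,
\[
\|v\|\le1,\qquad\ve{(I-L)v}{v}\le3\delta,\qquad\|\Pi\omega\|\le\eta\beta/4 .
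\]
We have $Pz=Px+(I-\Pi)\omega+P\Pi\omega$. The first two summands are orthogonal because $Px\in W$, and $\|Px\|>\eta$ by Lemma~\ref{lem:penalty}. Hence
\[
\|Pz\|\ge\bigl(\eta^2+\|(I-\Pi)\omega\|^2\bigr)^{1/2}-\|\Pi\omega\|
\ge\bigl(\eta^2+\|\omega\|^2\bigr)^{1/2}-2\|\Pi\omega\|\ge\eta\beta/2 .
\]
Let $u=Pz/\|Pz\|$. Then $\ve{u}{x}+\beta\ve{u}{v}=\|Pz\|$, and $\beta\ge1$, so $|\ve{u}{x}|+|\ve{u}{v}|\ge\eta/2$. For a suitable choice of sign, the point $x'=x\pm\delta v$ thus satisfies
\[
|\ve{u}{x'}|=|\ve{u}{x}|+\delta|\ve{u}{v}|\ge\delta\eta/2 .
\]
Passing from $U$ to $U'=U+\spn\{z\}$ replaces $P$ by $P-uu^T$. By (\ref{eq:taylor}) and $\lambda\eta^2=12\Lambda\delta$,
\[
\Phi_{U'}(x')=\Phi_U(x')+\lambda\ve{u}{x'}^2
\ge\varphi(U)-\tfrac32\Lambda\delta^3-\tfrac16\Lambda\delta^3+3\Lambda\delta^3\ge\varphi(U)+\delta^3 .\qedhere
\]
\end{proof}

The main result follows.

\begin{thrm}[Global guarantee]\label{thm:main}
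Let Assumption~\ref{ass:main} hold. With probability at least $0.99$, Algorithm~\ref{alg:global} returns a point $\hat x\in\ball^p$ with $F(\hat x)\ge F^*-\epsilon$. Its running time is at most
\[
\exp\Bigl(\mu\sqrt p\ e^{c\sqrt{\log p\,\log\log p}}\Bigr)=\exp\bigl(\mu\,p^{1/2+o(1)}\bigr),
\]
where $c$ depends only on $q$ and $\epsilon$.
\end{thrm}
\begin{proof}
Consider one run. Call round $k$ successful if $U_k$ is good or $\varphi(U_{k+1})\ge\varphi(U_k)+\delta^3$. By Proposition~\ref{prop:prob} and Lemma~\ref{lem:progress}, each round is successful with probability at least $\exp(-5N\sigma^{-2})$, given the earlier rounds. So all $M$ rounds are successful with probability at least $\exp(-5MN\sigma^{-2})$.

In that case $U_M$ is good. Otherwise no $U_k$ would be good, and $\varphi$ would increase by at least $M\delta^3\ge1$. This is impossible, since Lemma~\ref{lem:penalty} confines $\varphi$ to an interval of length $4\lambda\le\frac12$. The net of a good subspace contains a point of value at least $F^*-6\lambda-2q\eta=F^*-\epsilon$.

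The probability that all the runs fail is at most $e^{-5}<0.01$. Each run takes $Np^{\mathcal{O}(1)}$ operations, and (\ref{eq:params}) bounds the number of runs.
\end{proof}

\subsection{Forms on the sphere}

For a homogeneous objective the additive guarantee becomes a relative one.

\begin{thrm}\label{thm:forms}
Fix $q\ge2$ and $\epsilon\in(0,1)$. Let $f(x)=T(x,\dots,x)$, with $T\ne0$ symmetric of order $q$, and let $\mu$ be a given number with $\kn{T}^2\le\mu\|T\|^2$. (It is enough that $\|T\boxtimes T\|\le\mu\|T\|^2$.) In time $\exp(\mu\,p^{1/2+o(1)})$ one can find, with probability at least $0.99$, a point $\hat x\in\sph^p$ with
\[
|f(\hat x)|\ge(1-\epsilon)\max_{x\in\sph^p}|f(x)|.
\]
\end{thrm}
\begin{proof}
The maximum equals $\|T\|$. If $t_0$ is the largest absolute value of an entry of $T$, then $t_0\le\|T\|\le p^{q/2}t_0$. So one of $\mathcal{O}(\log p)$ numbers $t=2^kt_0$ lies in $[\|T\|,2\|T\|]$. For this $t$, both polynomials $F=\pm f/t$ satisfy Assumption~\ref{ass:main}, and one of them has $F^*=\|T\|/t$. Theorem~\ref{thm:main} with accuracy $\epsilon/2$ then gives a point of $\ball^p$ at which $|f|\ge(1-\epsilon)\|T\|$. Normalizing this point does not decrease $|f|$. We try every $t$ and both signs, and keep the best result.
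\end{proof}

\begin{xmpl}[Nonnegative tensors]\label{ex:nonneg}
If $f$ has nonnegative coefficients, Proposition~\ref{prop:mult}(ii) gives $\mu=1$. Replacing the coordinates of $\hat x$ by their absolute values yields a point where $f\ge|f(\hat x)|$. So for every fixed degree, odd or even, the maximum of $f$ on the sphere has a randomized approximation scheme running in time $\exp(p^{1/2+o(1)})$. This includes the spectral norm of the adjacency tensor of a $q$-uniform hypergraph.
\end{xmpl}

\subsection{Polynomials on the Stiefel manifold}

We identify $\R^{p\times m}$ with $\R^{pm}$ by means of the Frobenius norm.

\begin{prpstn}\label{prop:stiefel}
Fix $q$, $m$ and $\epsilon$. Let $p\ge m$, and let $F$ be a polynomial on $\R^{p\times m}$ that satisfies Assumption~\ref{ass:main}. In time $\exp(\mu\,p^{1/2+o(1)})$ one can find, with probability at least $0.99$, a matrix $\hat X\in\St$ with $F(\hat X)\ge\max_{\St}F-\epsilon$.
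\end{prpstn}
\begin{proof}
The ball $\|X\|_F\le\sqrt m$ contains $\St$, and on it $F$ is Lipschitz with constant $c_1=qm^{q/2}$. Put
\[
d(X)=\|X^TX-I_m\|_F,\qquad \tilde F(X)=F(X)-\frac{c_1^2}{2\epsilon}\,d(X)^2 .
\]
Every singular value $s$ of $X$ satisfies $|s-1|\le|s^2-1|$, so $\|X-\uf(X)\|_F\le d(X)$. On the ball, therefore,
\[
F(\uf(X))\ge F(X)-c_1d(X)\ge\tilde F(X)-\epsilon/2 .
\]
As $\tilde F=F$ on $\St$, it suffices to maximize $\tilde F$ on the ball to accuracy $\epsilon/2$.

The penalty $d(X)^2$ is a fixed polynomial in the quadratic forms $x_j^Tx_k$, each of norm at most one. By Lemma~\ref{lem:rules}(iii), there is $c_2=c_2(q,m,\epsilon)\ge1$ such that $Y\mapsto\tilde F(\sqrt m\,Y)/c_2$ satisfies Assumption~\ref{ass:main}, with degree $\max\{q,4\}$ and the same $\mu$. Apply Theorem~\ref{thm:main} in dimension $pm$ with accuracy $\epsilon/(2c_2)$.
\end{proof}

\section{Global algorithms for sparse PCA}\label{sec:spca}

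We now apply the method to the problems of Section~\ref{sec:form}. In each case the data are read once, in time $np^{\mathcal{O}(1)}$, to form the coefficients of a polynomial. The cost of the search that follows does not depend on $n$.

\subsection{Arbitrary data}

\begin{thrm}[$2\to q$ norms]\label{thm:2q}
Fix an even $q\ge4$, an integer $m\ge1$ and $\epsilon\in(0,1)$. For every $A\in\R^{p\times n}$ with $p\ge m$, problems (\ref{eq:single}) and (\ref{eq:block}) can be solved within a factor $1-\epsilon$, with probability at least $0.99$, in time
\[
np^{\mathcal{O}(1)}+\exp\bigl(p^{1/2+o(1)}\bigr).
\]
\end{thrm}
\begin{proof}
We may assume $A\ne0$. Let $T=\sum_ia_i^{\otimes q}$ and $f(x)=T(x,\dots,x)\ge0$. By Proposition~\ref{prop:mult}(i), $\kn{T}=\|T\|$. Theorem~\ref{thm:forms} with $\mu=1$ settles (\ref{eq:single}).

For (\ref{eq:block}), guess $t\in[\|T\|,2\|T\|]$ as in the proof of that theorem. By Lemma~\ref{lem:rules}(iii), the polynomial $F(X)=\sum_jf(x_j)/(mt)$ satisfies Assumption~\ref{ass:main} with $\mu=1$. Proposition~\ref{prop:stiefel} with accuracy $\epsilon/(2m)$ loses at most $\epsilon\|T\|$ in the objective of (\ref{eq:block}). The optimum of (\ref{eq:block}) is at least $\|T\|$, because $f\ge0$ and a maximizer of $f$ can be completed to a matrix in $\St$.
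\end{proof}

For a nonzero subspace $\mathcal{V}\subseteq\R^n$, the ratio
\[
R_q(\mathcal{V})=\max_{0\ne v\in\mathcal{V}}\ n^{1/2-1/q}\,\frac{\|v\|_q}{\|v\|}
\]
measures how concentrated its vectors can be. It is the quantity related to small-set expansion in \cite{BBHKSZ}.

\begin{crllr}\label{cor:subspace}
Fix an even $q\ge4$ and constants $1\le C<C'$. The cases $R_q(\mathcal{V})\le C$ and $R_q(\mathcal{V})\ge C'$ can be distinguished, with probability at least $0.99$, in time $\exp(n^{1/q+o(1)})$.
\end{crllr}
\begin{proof}
Let $p=\dim\mathcal{V}$. Some diagonal entry of the orthogonal projector onto $\mathcal{V}$ is at least $p/n$. So some unit vector of $\mathcal{V}$ has a coordinate of size at least $\sqrt{p/n}$, and $R_q(\mathcal{V})\ge\sqrt p\,n^{-1/q}$. If $p>C^2n^{2/q}$, this excludes the first case. Otherwise, let the rows of $A$ be an orthonormal basis of $\mathcal{V}$, and apply Theorem~\ref{thm:2q} with $1-\epsilon>(C/C')^q$.
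\end{proof}

\subsection{Data with bounded moments}

The objectives in (\ref{eq:pen}) are not polynomials, and we treat them under a deterministic condition on $A$.

\begin{ssmptn}\label{ass:moments}
For given $B>0$ and $j_0$,
\[
\frac1n\sum_{i=1}^n|a_i^Tx|^j\le j!\,B^j\qquad\text{for all }x\in\sph^p\text{ and }j=1,\dots,j_0 .
\]
\end{ssmptn}

This is a real restriction, suited to data with many more variables than observations. If some column has norm of order $\sqrt p$, it forces $n=\Omega(p^{j_0/2})$.

\begin{thrm}[Penalized formulations]\label{thm:penalized}
Fix $\gamma\ge0$, $B>0$, $m\ge1$ and $\epsilon\in(0,1)$. There is $j_0=j_0(\gamma,B,m,\epsilon)$ with the following property. For every $A$ with $p\ge m$ that satisfies Assumption~\ref{ass:moments}, and for either choice of $\psi$, problem (\ref{eq:pen}) can be solved with additive error $\epsilon n$, with probability at least $0.99$, in time $np^{\mathcal{O}(1)}+\exp(p^{1/2+o(1)})$.
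\end{thrm}
\begin{proof}
Lemma~\ref{lem:approx} in Appendix~A provides $j_0$ and a polynomial $\pi(t)=\sum_{j\le q}\pi_jt^j$, both independent of $A$, such that $q<j_0$ and
\[
\frac1n\sum_{i=1}^n|\psi(a_i^Tx)-\pi(a_i^Tx)|\le\frac{\epsilon}{4m},\qquad x\in\sph^p .
\]
Put $F(X)=\frac1n\sum_{k=1}^m\sum_{i=1}^n\pi(a_i^Tx_k)$. On $\St$, it differs by at most $\epsilon/4$ from the objective of (\ref{eq:pen}) divided by $n$.

For $2\le j\le q$, Proposition~\ref{prop:mult}(i) gives $\kn{\frac1n\sum_ia_i^{\otimes j}}\le j!B^j$. The same bound holds for $j=1$ by Lemma~\ref{lem:rules}(iii). Hence
\[
\|F\|\le\kn{F}\le c_3\eqdef1+m\sum_{j\le q}|\pi_j|\,j!\,B^j .
\]
Apply Proposition~\ref{prop:stiefel} to $F/c_3$, with $\mu=1$ and accuracy $\epsilon/(2c_3)$. The total error is at most $(\epsilon/4+\epsilon/2+\epsilon/4)\,n$.
\end{proof}

\section{Conclusion}

The reformulation of \cite{JNRS} reduces the dimension of the search from $n$ to $p$. We have shown that for objectives of fixed degree with a multiplicative spectral norm, a global search to fixed accuracy costs only as much as exhaustive search in dimension $p^{1/2+o(1)}$. This gives approximation schemes for all even $2\to q$ norms and for symmetric nonnegative tensors. Under a moment condition it also gives additive guarantees for the penalized sparse PCA problems.

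The result is a complexity bound. Its constants are far too large for practical use, and it concerns the branching method, not the unmodified power iteration. We do not know whether the exponent $1/2$ can be lowered, or how far Assumption~\ref{ass:moments} can be weakened.

\section*{Appendix A}

This appendix supplies the two auxiliary results used above.

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(i) The matrix $\Ex zz^T$ is positive semidefinite, so
\begin{equation}\label{eq:dual}
\tn{z}=\max\bigl\{(\Ex\,z^TCz)^{1/2}: C\succeq0,\ \|C\|_F\le1\bigr\}.
\end{equation}
This is a maximum of seminorms, and it vanishes only if $z=0$ almost surely. For a constant vector, $\|zz^T\|_F=\|z\|^2$. The bound on $Bz$ follows from $\|BCB^T\|_F\le\|B\|^2\|C\|_F$. The bound on $\Pi z$ follows by taking $C=\Pi/\sqrt{\rank\Pi}$ in (\ref{eq:dual}).

(ii) Let $w=T(z_1,\dots,z_j,\cdot)$, and let $C$ be admissible in (\ref{eq:dual}). Take $g\sim\mathcal{N}(0,C)$ independent of the $z_s$. Then $\tn{g}\le1$ and $\Ex\,w^TCw=\Ex\,T(z_1,\dots,z_j,g)^2$. Now apply (\ref{eq:kn}).

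(iii) On tensors of a given order, both quantities are norms, and both are invariant under permutations of the arguments. So symmetrization increases neither. By independence, $\kn{T\otimes T'}\le\kn{T}\kn{T'}$, and the same inequality holds for spectral norms. The tensor of a product of two forms is the symmetrization of $T\otimes T'$, which gives submultiplicativity. The claim on linear maps follows from (i). Finally, with $C_s=\Ex z_sz_s^T$,
\[
\Ex(a^Tz_1)^2\le\|a\|^2\|C_1\|_F,\qquad
\Ex(z_1^TBz_2)^2=\trace(B^TC_1BC_2)\le\|B\|^2\|C_1\|_F\|C_2\|_F .\qedhere
\]
\end{proof}

The second result uses a classical case of Bernstein's approximation problem (see \cite{Lubinsky}). If $c>0$, $\psi$ is continuous on $\R$, and $\psi(t)e^{-c|t|}\to0$ as $|t|\to\infty$, then $\sup_t|\psi(t)-\pi(t)|e^{-c|t|}$ can be made arbitrarily small by a polynomial $\pi$.

\begin{lmm}\label{lem:approx}
Let $\psi$ be continuous with $|\psi(t)|\le t^2$, and let $B,\zeta>0$. There are integers $j_0>q\ge2$ and a polynomial $\pi$ of degree at most $q$ such that $\Ex|\psi(Z)-\pi(Z)|\le\zeta$ for every random variable $Z$ with $\Ex|Z|^j\le j!B^j$ for $j=1,\dots,j_0$.
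\end{lmm}
\begin{proof}
Choose $\pi$ with $|\psi(t)-\pi(t)|\le\frac{\zeta}{4}e^{|t|/(2B)}$ for all $t$, and let $q\ge2$ bound its degree. There is a constant $C$ such that $|\psi(t)-\pi(t)|\le C|t|^q$ for $|t|\ge1$. Choose $R\ge1$ with $C(q+1)!B^{q+1}/R\le\zeta/4$. Then choose $j_0>q$ so large that the Taylor polynomial of degree $j_0$ approximates the exponential within $1$ on $[0,R/(2B)]$. Treating the cases $|t|\le R$ and $|t|>R$ separately, we obtain
\[
|\psi(t)-\pi(t)|\le\frac{\zeta}{4}\Bigl(1+\sum_{j=0}^{j_0}\frac{|t|^j}{j!\,(2B)^j}\Bigr)+\frac{C}{R}\,|t|^{q+1},\qquad t\in\R .
\]
At $t=Z$, the right-hand side has expectation at most $3\zeta/4+\zeta/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge and H.~Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.
\bibitem{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.
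\bibitem{BBHKSZ} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
\bibitem{BKS14} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. STOC, 2014.
\bibitem{BKS17} B.~Barak, P.~Kothari and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
\bibitem{Beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.} 102, 1975.
\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and M.~Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. FOCS, 2017.
\bibitem{CPR} S.~O.~Chan, D.~Papailiopoulos and A.~Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.
\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
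\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{HT} S.~B.~Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JWX1} F.~G.~Jeronimo, P.~Wu and H.~Xu. Optimal quantum de Finetti theorems via argmax rounding. Preprint, 2026.
\bibitem{JWX2} F.~G.~Jeronimo, P.~Wu and H.~Xu. An argmax principle for sum-of-squares relaxations on the sphere. Preprint, 2026.
\bibitem{JNRS} M.~Journ\'ee, Yu.~Nesterov, P.~Richt\'arik and R.~Sepulchre. Generalized power method for sparse principal component analysis. \emph{J. Mach. Learn. Res.} 11:517--553, 2010. arXiv:0811.4724.
\bibitem{KN} S.~Khot and A.~Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. \emph{SIAM J. Comput.} 38, 2008.
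\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{Lubinsky} D.~S.~Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surveys in Approximation Theory} 3, 2007.
\end{thebibliography}

\end{document}
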